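# A Short Proof of Stability of the Entropic Approximation in Distributionally Robust Reward-Risk Ratio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Meskarian and Xu approximate the semi-infinite constraint of a robust reward-risk ratio problem by an entropic constraint with parameter $\gamma$. Their stability theorem says that, for continuous data on compact sets, the approximate feasible sets converge in the Hausdorff distance. It also bounds the errors in the feasible set and the optimal value when an error bound condition holds and $\gamma$ is large. The original proof rests on a uniform Laplace-type estimate from an earlier paper. We give a self-contained proof in which the inequality $\max(t,0)<e^t$ replaces that estimate. The proof applies to any feasible problem with a continuous constraint function on compact sets and a reference measure of full support. We also examine the hypotheses of the theorem and give a brief convergence proof for the accompanying implicit Dinkelbach method.

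**Key words.** Reward-risk ratio, semi-infinite programming, entropic approximation, expected constraint violation, stability

## 1 Introduction

A reward-risk ratio compares the expected gain of a portfolio over a benchmark with its expected shortfall. When the distribution of returns is known only through moment conditions, one may maximize the worst ratio over all distributions satisfying them. Liu, Meskarian and Xu [6] turn this problem into a semi-infinite program and replace its constraints by a single entropic constraint. Their main theorem, [6, Theorem 3.1], justifies the replacement.

The proof in [6] first makes the entropic function uniformly close to the maximum that it approximates, and then transfers this closeness to the feasible sets. The first step is imported from Liu and Xu [7, Proposition 2.1] and uses a uniform lower bound on tail probabilities. A recent estimate of the same kind, for Lipschitz functions and under a lower bound on the measure of balls, is given by Xu and Jiang [11, Proposition EC.1]. Uniform closeness can also be obtained from the convergence of $L^\gamma$ norms to the $L^\infty$ norm, their monotonicity in $\gamma$, and Dini's theorem. Anderson, Xu and Zhang [1] study the analogous approximation by CVaR.

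We observe that the stability theorem does not require the entropic function to converge, even pointwise. A point satisfying the entropic constraint has expected constraint violation less than $1/\gamma$. The expected violation is a continuous function that does not depend on $\gamma$ and is positive at every infeasible point. Compactness then gives the result.

The ingredients are classical. The integrated violation is a familiar penalty function in semi-infinite programming; see Pietrzykowski [9] and Conn and Gould [3], and see Auslender, Goberna and López [2] for integral penalty and smoothing methods in the convex case. Comparing an exponential with a positive part is standard in the approximation of chance constraints [8]. Our contribution is to combine the two in this setting. The paper contains the following results.

- We prove all three parts of the stability theorem without an auxiliary lemma (Theorem 3.1). The simplification is in Part (i), the only place where [6] needs the estimate from [7]. The short deductions of Parts (ii) and (iii) are essentially those of [6], where the latter is attributed to Klatte [5]. Uniform convergence on compact sets becomes a by-product (Remark 3.1).

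- We check that no strength is lost in our formulation. For closed convex product domains in the reward-risk model, a nonempty compact feasible set suffices (Proposition 4.1). The restriction to large $\gamma$ cannot be removed with the same constant (Example 4.1). In the absence of a duality gap, however, the bound on optimal values holds for every $\gamma$ with another constant and no error bound condition (Proposition 4.2).

- For completeness, we shorten the proof of the algorithmic result [6, Theorem 5.1], keeping its assumptions of bounded multipliers and solvable steps (Theorem 5.1).

Sections 4 and 5 are not used in the proof of Theorem 3.1.

We write $(t)_+:=\max(t,0)$, and $d(w,A)$ for the Euclidean distance from a point $w$ to a set $A$. The Hausdorff distance is denoted by $\mathbb H$. If $\emptyset\ne A\subset B$, then $\mathbb H(B,A)=\sup_{w\in B}d(w,A)$.

## 2 The robust model and its entropic approximation

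Let $x\in X\subset\mathbb R^n$ be a decision and $\xi$ a random vector with values in $\Xi\subset\mathbb R^m$. Let $f(x,\xi)$ be the return and $Y(\xi)$ the benchmark. Given $\psi=(\psi_1,\dots,\psi_q)$, let $\mathcal P$ be the set of probability measures $P$ on $\Xi$ with $\mathbb E_P[\psi_i]=0$ for $i\le p$ and $\mathbb E_P[\psi_i]\le0$ for $i>p$. The robust ratio problem is

$$\rho:=\sup_{x\in X}\inf_{P\in\mathcal P}\frac{\mathbb E_P[f(x,\xi)-Y(\xi)]}{\mathbb E_P[(Y(\xi)-f(x,\xi))_+]}.\tag{2.1}$$

The following conditions are among those imposed in [6].

**Assumption 2.1** *(a) $X$ and $\Xi$ are nonempty and compact; (b) $f$, $Y$ and $\psi$ are continuous; (c) $\mathcal P\neq\emptyset$, and there is $\kappa>0$ with $\mathbb E_P[(Y(\xi)-f(x,\xi))_+]\ge\kappa$ for all $x\in X$ and $P\in\mathcal P$.*

Put $\Lambda_0:=\mathbb R^p\times\mathbb R_+^{q-p}$, and let $w=(x,\tau,\lambda)$ range over a set $W\subset X\times\mathbb R\times\Lambda_0$. Define

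$$R(w,\xi):=Y(\xi)-f(x,\xi)+\tau\,(Y(\xi)-f(x,\xi))_+-\lambda^T\psi(\xi).\tag{2.2}$$

As in [6, Remark 3.1], fix a probability measure $\nu$ with support $\Xi$, and write $\mathbb E$ for expectation under $\nu$. Every nonempty relatively open subset of $\Xi$ thus has positive measure. For $\gamma>0$, set

$$M(w):=\max_{\xi\in\Xi}R(w,\xi),\qquad M_\gamma(w):=\frac1\gamma\ln\mathbb E\big[e^{\gamma R(w,\xi)}\big],\qquad \Delta_\gamma(w):=M(w)-M_\gamma(w).$$

The function $M_\gamma(w)$ is written $e_\gamma(-R(w,\xi))$ in [6]. Since $R\le M$, we have $\Delta_\gamma\ge0$.

The dual formulation of (2.1) and its entropic approximation, problems (3.13) and (3.18) of [6], minimize $-\tau$ over

$$\mathcal F:=\{w\in W:M(w)\le0\}\qquad\text{and}\qquad\mathcal F(\gamma):=\{w\in W:M_\gamma(w)\le0\}$$

respectively. Denote their optimal values by $\vartheta^*$ and $\vartheta(\gamma)$. Because $\Delta_\gamma\ge0$,

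$$\mathcal F\subset\mathcal F(\gamma)\qquad\text{and}\qquad\vartheta(\gamma)\le\vartheta^*.\tag{2.3}$$

## 3 Stability of the entropic approximation

The quantitative parts of the theorem use the error bound condition of [6, Assumption 3.2].

**Assumption 3.1** *There are $C,\delta>0$ such that $d(w,\mathcal F)\le C\,(M(w))_+$ whenever $w\in W$ and $d(w,\mathcal F)\le\delta$.*

**Theorem 3.1** *Let $W$ and $\Xi$ be compact, let $\nu$ have support $\Xi$, and let $R$ be any continuous function on $W\times\Xi$ for which $\mathcal F\ne\emptyset$. Then*

*(i) for every $\epsilon>0$ there is $\gamma_0>0$ such that $\mathbb H(\mathcal F(\gamma),\mathcal F)\le\epsilon$ for all $\gamma\ge\gamma_0$.*

*If Assumption 3.1 also holds, then there is $\gamma^*>0$ such that for all $\gamma\ge\gamma^*$,*

*(ii) $\mathbb H(\mathcal F(\gamma),\mathcal F)\le C\sup_{w\in W}\Delta_\gamma(w)$;*

*(iii) $|\vartheta(\gamma)-\vartheta^*|\le C\sup_{w\in W}\Delta_\gamma(w)$.*

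**Proof.** Part (i). Consider the expected violation

$$v(w):=\mathbb E[(R(w,\xi))_+].$$

It is continuous because $R$ is uniformly continuous. If $w\notin\mathcal F$, then $R(w,\cdot)>0$ on a nonempty relatively open subset of $\Xi$, so $v(w)>0$. Since $(t)_+<e^t$ for all real $t$,

$$\gamma\,v(w)<\mathbb E\big[e^{\gamma R(w,\xi)}\big]\le1\qquad\text{for all }w\in\mathcal F(\gamma).\tag{3.4}$$

On the compact set $K:=\{w\in W:d(w,\mathcal F)\ge\epsilon\}$ the function $v$ is continuous and positive, so there is $\gamma_0>0$ with $\gamma_0v\ge1$ on $K$. By (3.4), $\mathcal F(\gamma)$ does not meet $K$ when $\gamma\ge\gamma_0$. Together with (2.3), this proves (i).

Part (ii). Let $\gamma^*$ be the threshold given by Part (i) for $\epsilon=\delta$. If $\gamma\ge\gamma^*$ and $w\in\mathcal F(\gamma)$, then Assumption 3.1 applies to $w$. Moreover, $M_\gamma(w)\le0$ gives $M(w)\le\Delta_\gamma(w)$. Hence

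$$d(w,\mathcal F)\le C\,(M(w))_+\le C\Delta_\gamma(w).$$

Part (iii). The objective $-\tau$ is 1-Lipschitz in $w$, so $\vartheta^*\le-\tau+d(w,\mathcal F)$ for every $w\in W$. Taking the infimum over $\mathcal F(\gamma)$ and using (2.3), we get $0\le\vartheta^*-\vartheta(\gamma)\le\mathbb H(\mathcal F(\gamma),\mathcal F)$. Now apply Part (ii). ■

This theorem contains [6, Theorem 3.1]. The hypotheses there make $\Xi$ compact and $R$ continuous, and feasibility is part of the setting. They also impose on $R$ the conditions of [6, Lemma 3.1], the first of which is compactness of the parameter set, here $W$. We have not used the tail condition of that lemma, any assumption on the sample space, or any convexity. In [6], Part (iii) takes its constant from Part (ii) and is deduced from it. We have made the resulting hypothesis and range of $\gamma$ explicit.

**Remark 3.1** The same inequality shows that $\sup_W\Delta_\gamma\to0$ under the hypotheses of Theorem 3.1. Fix $\eta>0$. The function $\tilde R:=R-M+\eta$ is continuous, and its maximum over $\Xi$ equals $\eta$ for every $w$. Thus $\tilde v:=\mathbb E[(\tilde R)_+]$ is continuous and positive on all of $W$. For all sufficiently large $\gamma$ and all $w\in W$,

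$$1\le\gamma\,\tilde v(w)<\mathbb E\big[e^{\gamma\tilde R(w,\xi)}\big]=e^{\gamma(\eta-\Delta_\gamma(w))},$$

and so $\Delta_\gamma(w)<\eta$.

## 4 Scope of the hypotheses

From now on $R$ is given by (2.2). In [6], $W$ is first introduced as the whole of $X\times\mathbb R\times\Lambda_0$, while the theorem assumes that $\mathcal F$ is compact. Since lowering $\tau$ preserves the constraint, some restriction of $W$ is implicit. Above we took $W$ compact, as [6, Lemma 3.1] requires. The next proposition covers the weaker reading in which only $\mathcal F$ is compact. Its proof is a standard recession argument; compare [10, Section 8].

**Proposition 4.1** *Let Assumption 2.1 hold and let $W=X\times I\times\Lambda$, where $I$ is a closed interval and $\Lambda\subset\Lambda_0$ is closed and convex, both possibly unbounded. If $\mathcal F$ is nonempty and compact, then Part (i) of Theorem 3.1 holds, and so do Parts (ii) and (iii) under Assumption 3.1.*

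**Proof.** The set $W_1:=\{w\in W:v(w)\le1\}$ is closed. By (3.4), which does not use compactness of $W$, it contains $\mathcal F(\gamma)$ for all $\gamma\ge1$. It suffices to show that $W_1$ is bounded, for then Theorem 3.1 applies on $W_1$.

Since $\mathcal F$ is nonempty and bounded, $I$ is bounded below. Suppose that $w_j=(x_j,\tau_j,\lambda_j)\in W_1$ and $r_j:=\|(\tau_j,\lambda_j)\|\to\infty$. Along a subsequence, $x_j\to x\in X$ and $(\tau_j,\lambda_j)/r_j$ tends to a unit vector $(a,\mu)$ with $a\ge0$ and $\mu\in\Lambda_0$. Then, uniformly on $\Xi$,

$$R(w_j,\xi)/r_j\to h(\xi):=a\,(Y(\xi)-f(x,\xi))_+-\mu^T\psi(\xi).$$

The function $h$ is continuous and $\mathbb E[(h)_+]=\lim v(w_j)/r_j=0$, so $h\le0$ on $\Xi$. For $P\in\mathcal P$ we obtain $a\kappa\le\mathbb E_P[h]\le0$. Hence $a=0$, $\mu\ne0$ and $\mu^T\psi\ge0$ on $\Xi$.

Take $(\bar x,\bar\tau,\bar\lambda)\in\mathcal F$ and $t\ge0$. The point $\bar\lambda+t\mu$ is the limit of $(1-t/r_j)\bar\lambda+(t/r_j)\lambda_j$, so it lies in $\Lambda$. Since $\mu^T\psi\ge0$, it follows that $(\bar x,\bar\tau,\bar\lambda+t\mu)\in\mathcal F$ for all $t\ge0$. This contradicts the boundedness of $\mathcal F$. ■

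Part (iii) is printed in [6] without a range for $\gamma$. The following example shows that a restriction such as $\gamma\ge\gamma^*$ is needed.

**Example 4.1** Let $X=[0,1]$, $\Xi=\{-1,1\}$, $\nu(\{-1\})=1/7$, $p=q=1$, $\psi(\xi)=100\xi$ and $Y=0$. Put

$$f(x,1)=100x,\qquad f(x,-1)=-b(x),\qquad b(x):=(1+99x)/100,$$

and $W=[0,1]\times[99,199]\times[-2,2]$. The set $\mathcal P$ consists of the uniform distribution, and Assumption 2.1 holds with $\kappa=1/200$. The tail condition of [6, Lemma 3.1] holds because both atoms of $\nu$ have mass at least $1/7$.

With $s:=1-x\ge0$ and $t:=\tau-99\ge0$, we have

$$R(w,1)=-100(x+\lambda),\qquad R(w,1)+R(w,-1)=s+t\,b(x)\ge0.$$

Thus $\mathcal F=\{(1,99,-1)\}$, $s+t\,b(x)\le2M(w)$ and $|R(w,1)|\le M(w)$. The last inequality gives $|\lambda+1|\le s+M(w)$. If $d(w,\mathcal F)\le1/2$, then $b(x)\ge1/2$ and

$$d(w,\mathcal F)\le s+t+|\lambda+1|\le2s+t+M(w)\le5M(w).$$

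So Assumption 3.1 holds with $C=5$.

Now take $\gamma=(\ln2)/2$ and $w=(0,199,1/50)$. Then $R(w,1)=-2$ and $R(w,-1)=4$, so $\mathbb E[e^{\gamma R(w,\xi)}]=\frac67\cdot\frac12+\frac17\cdot4=1$. Hence $w\in\mathcal F(\gamma)$ and $\vartheta^*-\vartheta(\gamma)=100$. On the other hand, $C\sup_W\Delta_\gamma\le5(\ln7)/\gamma<30$.

A different constant works for all $\gamma$, provided the semi-infinite program has the same value as (2.1). This equality is the premise of the dual formulation in [6], where it comes from a Slater-type condition on the moments.

**Proposition 4.2** *Let Assumption 2.1 hold and suppose that $\vartheta^*=-\rho$. Then for every $\gamma>0$,*

$$0\le\vartheta^*-\vartheta(\gamma)\le\kappa^{-1}\sup_{w\in W}\Delta_\gamma(w).$$

**Proof.** If $w\in\mathcal F(\gamma)$, then $R(w,\cdot)\le M(w)\le\Delta_\gamma(w)$. Integrating against $P\in\mathcal P$ and using $\lambda^T\mathbb E_P[\psi]\le0$, we get

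$$\tau\,\mathbb E_P[(Y(\xi)-f(x,\xi))_+]\le\mathbb E_P[f(x,\xi)-Y(\xi)]+\Delta_\gamma(w).$$

Divide by the expectation on the left, which is at least $\kappa$, and take the infimum over $P$. This gives $\tau\le\rho+\Delta_\gamma(w)/\kappa$. The claim follows by taking the supremum over $\mathcal F(\gamma)$ and using (2.3). ■

## 5 Convergence of the implicit Dinkelbach method

Fix $\gamma>0$ and let $W=X\times\mathbb R\times\Lambda$, where $\Lambda\subset\Lambda_0$ is compact; the multipliers are likewise taken bounded in [6, Section 5]. Write $z=(x,\lambda)\in Z:=X\times\Lambda$ and $g(z,\tau):=M_\gamma(x,\tau,\lambda)$. The following variant of Dinkelbach's method [4] is due to [6].

**Algorithm 5.1**

Step 1. Choose $z_0\in Z$ and put $k=0$.

Step 2. Find $\tau_k$ with $g(z_k,\tau_k)=0$.

Step 3. Find a minimizer $z_{k+1}$ of $g(\cdot,\tau_k)$ over $Z$.

Step 4. Stop if $g(z_{k+1},\tau_k)=0$. Otherwise increase $k$ by one and return to Step 2.

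As in [6], the result concerns a sequence generated by the algorithm, so it presupposes that the steps can be carried out. If the algorithm stops at iteration $k$, we put $(z_j,\tau_j):=(z_{k+1},\tau_k)$ for $j>k$. The extended sequence still satisfies Steps 2 and 3.

**Theorem 5.1** *Let Assumption 2.1 hold, let $\Lambda$ be compact, and let $\{\tau_k\}$ be generated by Algorithm 5.1. Then $\vartheta(\gamma)$ is finite, and $-\tau_k$ decreases to $\vartheta(\gamma)$, strictly until the algorithm stops.*

**Proof.** By Assumption 2.1 (c), for each $x$ the function $(Y-f(x,\cdot))_+$ is positive somewhere on $\Xi$, and hence on a set of positive $\nu$-measure. Thus $g(z,\cdot)$ is strictly increasing. It is also Lipschitz with constant $L:=\max_{X\times\Xi}(Y-f)_+$.

The function $\mathbb E[R(w,\xi)]$ is affine in $\tau$. By compactness of $Z$, its intercept is bounded and its slope has a positive lower bound. By (3.4) it is less than $1/\gamma$ on $\mathcal F(\gamma)$, so $\tau$ is bounded above there. Each $(z_k,\tau_k)$ is feasible, so $\tau_k\le-\vartheta(\gamma)<\infty$.

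Since $g(z_{k+1},\tau_k)\le g(z_k,\tau_k)=0=g(z_{k+1},\tau_{k+1})$, we have $\tau_k\le\tau_{k+1}$, with equality only if the stopping test is met. Let $\bar\tau:=\lim\tau_k\le-\vartheta(\gamma)$. For every $z\in Z$,

$$g(z,\bar\tau)\ge g(z,\tau_k)\ge g(z_{k+1},\tau_k)\ge-L(\tau_{k+1}-\tau_k)\to0.$$

By strict monotonicity, no point with $\tau>\bar\tau$ is feasible. Hence $-\bar\tau=\vartheta(\gamma)$. ■
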